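# A Short Proof of the Convergence Rate of Pairwise Pseudo-likelihood Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Wong and Chan showed that a penalized pairwise pseudo-likelihood recovers a low-rank matrix, up to shift and scale, at a near-optimal rate under separable informative missingness. Their proof rests on concentration bounds for the gradient and the Hessian of the loss, both matrix-valued U-statistics. We give a short proof that needs neither bound. Fixing one member of each pair turns the loss into a sum of independent Lipschitz functions, and a single contraction argument, with the penalty kept inside the supremum, controls its fluctuations. The only concentration result used is the Bernstein inequality for a matrix with independent entries. The resulting bound has explicit constants and permits a smaller penalty than the original one.

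## 1 Introduction

In matrix completion, a low-rank matrix is estimated from noisy measurements of some of its entries. The missingness is informative when the chance of observing an entry depends on the measurement there. For a separable class of such mechanisms, Li, Wang, Wong and Chan [11] combined the pairwise pseudo-likelihood of [12] with a nuclear norm penalty. Their main result, [11, Theorem 5.3], bounds the error of this estimator in the Frobenius norm.

The loss is a sum over pairs of observed entries, so its terms are dependent. The proof in [11] conditions on the observed locations, splits the pairs into matchings, and removes the conditioning by counting pairs that share a row or a column. This is done for both the gradient and the Hessian. The Hessian also requires symmetrization, contraction, Massart's inequality and a peeling argument.

In this note we work with the loss itself. The contributions are the following.

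1. We prove the theorem from two short lemmas: the expected loss grows quadratically, and the loss falls below its expectation by little more than a multiple of the nuclear norm. There is no grouping, conditioning on the observation pattern, peeling, or concentration inequality for suprema or U-statistics.
2. We obtain explicit constants, with no hidden dependence on the entrywise bound for the matrix. The range of admissible penalties is larger, and the smallest one improves a factor $B^4\log^2 d$ in the rate to $B^2\log d$.

**Related Work:** The closest work is [11], which follows the plan of Klopp [8]. We know of no other proof of its main theorem. The paper [1] studies a different estimator, based on pairs within a row or a column. Its analysis is also organized around a gradient bound and restricted convexity of the sample loss. The recent work [4] treats a different, joint low-rank model for the data and the missingness.

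Our ingredients are classical. Combining a Lipschitz loss with curvature of its expectation is the approach of [19, 2], and [6] uses contraction and Markov's inequality for one-bit matrix completion. The contraction principle is from [10], and the form with an additive term is from [15]. Subtracting a term inside a supremum in order to localize it is the idea behind the offset complexities of [13]. Pairwise losses are commonly handled by averaging over permutations in the i.i.d. case [5], or through Gaussian averages [14]; we use a rearrangement of Hoeffding's decomposition [7] instead. What is new here is the combination, which reduces the problem to two spectral norms that involve only the observation indicators and random signs.

## 2 Models

We use the model of [11]. The letters $e,f$ denote locations in an $m_1\times m_2$ matrix. The pairs $X_e=(Y_e,T_e)$ are independent, where $Y_e$ is the measurement and $T_e\in\{0,1\}$ indicates whether it is observed. With respect to a common dominating measure, $Y_e$ has density

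$$h(y;\phi_\star)\exp\{(A_{\star,e}\,y-G(A_{\star,e}))/\phi_\star\},$$

where $\mathbf A_\star$ is the parameter matrix and $\phi_\star>0$.

**Assumption 2.1.** There are numbers $t_e\in(0,1]$ and a function $s\ge0$ such that $\Pr(T_e=1\mid Y_e)=t_e\,s(Y_e)$ for all $e$.

Let $\mathbf J$ be the all-ones matrix. The target is $\bar{\mathbf A}=\phi_\star^{-1}\mathbf A_\star-c\mathbf J$, with $c$ chosen so that $\langle\mathbf J,\bar{\mathbf A}\rangle=0$. By Bayes' rule, the density of $Y_e$ given $T_e=1$ is proportional to

$$w(y)\exp(\bar A_e\,y),\qquad w(y)=s(y)h(y;\phi_\star)\exp(cy).\tag{1}$$

All we need from (1) is that $w$ does not depend on $e$.

## 3 Pseudo-likelihood approach

Let $\psi(x)=\log(1+\exp x)$. This function is $1$-Lipschitz, and $\psi''$ is even with $0<\psi''(x)\le\min\{1/4,\exp(-|x|)\}$. The loss of [11] is

$$\ell(\mathbf A)=\sum_{e<f}T_eT_f\,\psi\big(-(Y_e-Y_f)(A_e-A_f)\big),$$

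where the locations are ordered arbitrarily. The estimator is any

$$\widehat{\mathbf A}\in\operatorname*{argmin}_{\mathbf A\in\mathcal A}\ \ell(\mathbf A)+\lambda\|\mathbf A\|_\star,\qquad \mathcal A=\{\mathbf A:\langle\mathbf J,\mathbf A\rangle=0,\ \|\mathbf A\|_\infty\le a\}.\tag{2}$$

Here $a>0$, and $\|\cdot\|_\star$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|$ are the nuclear, entrywise maximum, Frobenius and spectral norms. For a deterministic $\boldsymbol\Delta$ in $\mathcal K=\mathcal A-\bar{\mathbf A}$, write

$$\mathcal L(\boldsymbol\Delta)=\ell(\bar{\mathbf A}+\boldsymbol\Delta)-\ell(\bar{\mathbf A}),\qquad \mathcal R(\boldsymbol\Delta)=\mathbb E\,\mathcal L(\boldsymbol\Delta).$$

## 4 Theoretical guarantee

Put $m=\min\{m_1,m_2\}$, $M=\max\{m_1,m_2\}$, $d=m_1+m_2$ and $N=m_1m_2\ge2$. Let $P_e=\Pr(T_e=1)$, $\pi_L=\min_eP_e$ and $\pi_U=\max_eP_e$.

**Assumption 4.1.** There are $\rho,B,\kappa>0$ such that:

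(C1) $\pi_U/\pi_L\le\rho$.

(C2) $|Y_e|\le B$ almost surely, for all $e$.

(C3) $\mathbb E\{Z_{ef}^2(\mathbf A)\mid T_e=T_f=1\}\ge\kappa$ for all $e\ne f$ and $\mathbf A\in\mathcal A$, where
$$Z_{ef}^2(\mathbf A)=(Y_e-Y_f)^2\,\psi''\big((Y_e-Y_f)(A_e-A_f)\big).$$

This is Assumption 5.1 of [11], with (C3) written out as it is used there. The printed condition displays neither the range of $\mathbf A$ nor the conditioning. However, [11, Lemma A.2] requires it for $\|\mathbf A\|_\infty\le a$ and applies it in the form $\mathbb E(T_eT_fZ_{ef}^2)\ge\kappa\,\mathbb E(T_eT_f)$, which is (C3). Appendix B shows that the theorem is false without the conditioning. It also covers the case where (C3) is assumed only at $\bar{\mathbf A}$.

In all four statements below, Assumptions 2.1 and 4.1 hold, $\|\bar{\mathbf A}\|_\infty\le a$, and $\operatorname{rank}(\bar{\mathbf A})\le r$ for an integer $r\ge1$. Define

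$$\mu=\kappa\pi_L^2N,\qquad \eta=4\big(\sqrt{M\pi_U\log d}+\log d\big),\qquad \lambda_0=4B\eta\sqrt N\,\big(2\pi_U\sqrt N+\eta\big).$$

**Lemma 4.2.** *For all $\boldsymbol\Delta\in\mathcal K$ we have $\mathcal R(\boldsymbol\Delta)\ge\frac\mu2\|\boldsymbol\Delta\|_F^2$. Moreover, $a\kappa\le B$.*

**Lemma 4.3.** *With probability at least $1-2/d$,*

$$\mathcal R(\boldsymbol\Delta)-\mathcal L(\boldsymbol\Delta)\le\lambda_0\|\boldsymbol\Delta\|_\star+aB\qquad\text{for all }\boldsymbol\Delta\in\mathcal K.$$

**Theorem 4.4.** *With probability at least $1-2/d$, for every $\lambda\ge\lambda_0$ and every minimizer in (2),*

$$\|\widehat{\mathbf A}-\bar{\mathbf A}\|_F\le\frac{6\lambda\sqrt r}{\kappa\pi_L^2N}.$$

**Corollary 4.5** (Theorem 5.3 of [11])**.** *If $m\pi_U\gtrsim\log(d^2)$ and $\lambda\asymp B^2\log(d)\,N\pi_U\sqrt{M\pi_U}$, then with probability at least $1-2/d$,*

$$\frac1N\|\widehat{\mathbf A}-\bar{\mathbf A}\|_F^2\lesssim\frac{B^4\log^2d}{\kappa^2}\,\rho^3\,\frac{Mr}{N\pi_L}.\tag{3}$$

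*The constant in (3) depends only on the constants implicit in the two hypotheses and on $\min\{B,1\}$.*

The statement in [11] has probability $1-6/d$, and its bound is the maximum of (3) and a second term. It therefore follows from Corollary 4.5. A lower bound on $B$ is implicit in [11] as well, where a penalty quadratic in $B$ must dominate a gradient bound linear in $B$. Theorem 4.4 needs no such normalization. When $m\pi_U\gtrsim\log d$, the choice $\lambda=\lambda_0$ gives (3) with $B^2\log d$ in place of $B^4\log^2d$.

The probabilistic work is all in Lemma 4.3. Given $X_f$, the terms of the loss that involve $f$ are independent Lipschitz functions of the entries of $\mathbf U=\boldsymbol\Delta-\Delta_f\mathbf J$. Contraction replaces their centered sum by a multiple of $\langle\boldsymbol\Xi,\mathbf U\rangle$, where $\boldsymbol\Xi$ is the matrix of indicators with random signs. We subtract $\eta\|\mathbf U\|_\star$ before taking the supremum. The linearized supremum is then exactly zero unless $\|\boldsymbol\Xi\|>\eta$, so its mean is tiny and Markov's inequality suffices. Since the subtracted term scales with $\mathbf U$, no peeling is needed.

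## 5 Conclusion

The error bound of [11] follows from the curvature of the expected loss and one first-moment estimate. Separability is used only to show that the expected loss is stationary at the target. The deviation bound uses only independence and the Lipschitz property, so its proof applies to other symmetric pairwise losses that are Lipschitz in $A_e-A_f$. As in [11], the measurements are assumed to be bounded.

## References

[1] A, Y., G. Zhang, Y. Zeng, and B. Zhang (2025). Computational efficient and minimax optimal nonignorable matrix completion. arXiv:2504.04016.

[2] Alquier, P., V. Cottet, and G. Lecué (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics 47*.

[3] Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability 44*.

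[4] Chen, X., X. Niu, G. Xu, and J. Zhu (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

[5] Clémençon, S., G. Lugosi, and N. Vayatis (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics 36*.

[6] Davenport, M. A., Y. Plan, E. van den Berg, and M. Wootters (2014). 1-bit matrix completion. *Information and Inference 3*.

[7] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics 19*.

[8] Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli 20*.

[9] Klopp, O. (2015). Matrix completion by singular value thresholding: sharp bounds. *Electronic Journal of Statistics 9*.

[10] Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

[11] Li, J., J. Wang, R. K. W. Wong, and K. C. G. Chan (2024). A pairwise pseudo-likelihood approach for matrix completion with informative missingness. *NeurIPS 2024*.

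[12] Liang, K.-Y. and J. Qin (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B 62*.

[13] Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

[14] Maurer, A. (2015). Uniform estimation beyond the mean. arXiv:1503.02163.

[15] Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research 4*.

[16] Ning, Y., T. Zhao, and H. Liu (2017). A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics 45*.

[17] Recht, B., M. Fazel, and P. A. Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review 52*.

[18] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*.

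[19] van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Annals of Statistics 36*.

## A Proof of Theorem 4.4

For any locations $e,f$, put $D_{ef}=Y_e-Y_f$, $\delta_{ef}=\bar A_e-\bar A_f$ and

$$g_{ef}(u)=T_eT_f\big\{\psi(-D_{ef}(\delta_{ef}+u))-\psi(-D_{ef}\delta_{ef})\big\},\qquad H_{ef}(\boldsymbol\Delta)=g_{ef}(\Delta_e-\Delta_f).$$

The function $g_{ef}$ vanishes at $0$ and is $2BT_eT_f$-Lipschitz. Also $H_{ef}=H_{fe}$, $H_{ee}=0$ and $\mathcal L=\frac12\sum_{e,f}H_{ef}$.

Let $\varepsilon_e$ be independent uniform signs, independent of the data. Write $\mathbf T=(T_e)$, $\mathbf P=(P_e)$ and $\boldsymbol\Xi=(\varepsilon_eT_e)$. The two standard tools we need are stated and proved in Section A.4.

### A.1 Lemma about the expected loss

*Proof of Lemma 4.2.* Fix $e\ne f$ and let $F(u)=\mathbb E\{g_{ef}(u)\mid T_e=T_f=1\}$. By (C2) we may differentiate under the expectation.

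We first verify the known identity $F'(0)=0$ [12, 16]. By (1), $-F'(0)$ is proportional to the integral over $(y,z)$ of

$$\frac{(y-z)\,w(y)w(z)\exp(\bar A_ey+\bar A_fz)}{1+\exp\{(y-z)(\bar A_e-\bar A_f)\}}=\frac{(y-z)\,w(y)w(z)}{\exp(-\bar A_ey-\bar A_fz)+\exp(-\bar A_ez-\bar A_fy)}.$$

The right side changes sign when $y$ and $z$ are exchanged, so the integral is zero.

Now take $u=\Delta_e-\Delta_f$. For $t\in[0,1]$ the matrix $\bar{\mathbf A}+t\boldsymbol\Delta$ lies in $\mathcal A$, so (C3) gives $F''(tu)\ge\kappa$. Hence $F(u)\ge\kappa u^2/2$. Summing over pairs and using $\sum_e\Delta_e=0$,

$$\mathcal R(\boldsymbol\Delta)\ge\frac{\kappa\pi_L^2}2\sum_{e<f}(\Delta_e-\Delta_f)^2=\frac{\kappa\pi_L^2N}2\|\boldsymbol\Delta\|_F^2 .$$

For the last claim, apply (C3) to the matrix with $A_e=a$, $A_f=-a$ and zeros elsewhere. For this matrix,

$$Z_{ef}^2(\mathbf A)\le D_{ef}^2\exp(-2a|D_{ef}|)\le\frac{|D_{ef}|}{2a}\le\frac Ba.\qquad\square$$

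### A.2 Lemma about the deviation

*Proof of Lemma 4.3.* **Fixing one member of each pair.** Let $\mathbb E_e$ denote integration over $X_e$ alone, and set

$$S_f=\sum_e(\mathbb E_eH_{ef}-H_{ef}).$$

By independence and the symmetry of $H_{ef}$,

$$\sum_f\mathbb E_fS_f=\sum_{e,f}(\mathbb EH_{ef}-\mathbb E_fH_{ef})=\sum_{e,f}(\mathbb EH_{ef}-\mathbb E_eH_{ef}).$$

Adding $\sum_fS_f$ gives the following identity of functions on $\mathcal K$:

$$\mathcal R-\mathcal L=\frac12\sum_f(S_f+\mathbb E_fS_f).\tag{4}$$

**Contraction.** Define

$$V_f=\sup_{\boldsymbol\Delta\in\mathcal K}\big\{S_f(\boldsymbol\Delta)-4B\eta\,T_f\|\boldsymbol\Delta-\Delta_f\mathbf J\|_\star\big\}.$$

Since $\mathbf 0\in\mathcal K$, we have $V_f\ge0$. Condition on $X_f$ and apply Lemma A.1 with

$$g_e=g_{ef},\quad L_e=2BT_eT_f,\quad \mathcal U=\{\boldsymbol\Delta-\Delta_f\mathbf J:\boldsymbol\Delta\in\mathcal K\},\quad b(\mathbf U)=4B\eta\,T_f\|\mathbf U\|_\star .$$

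Given $X_f$, the pair $(g_e,L_e)$ depends only on $X_e$, so these pairs are independent. Averaging over $X_f$ yields

$$\mathbb EV_f\le4B\,\mathbb E\Big[T_f\sup_{\mathbf U\in\mathcal U}\big\{\langle\boldsymbol\Xi,\mathbf U\rangle-\eta\|\mathbf U\|_\star\big\}\Big].$$

By duality of the spectral and nuclear norms, the supremum is zero when $\|\boldsymbol\Xi\|\le\eta$. It never exceeds $4aN$, because $\|\mathbf U\|_\infty\le4a$. Lemma A.2 therefore gives $\mathbb EV_f\le16aBNd^{-5}$. As $4N\le d^2$, the nonnegative variable $V=\frac12\sum_f(V_f+\mathbb E_fV_f)$ satisfies

$$\mathbb EV\le16aBN^2d^{-5}\le aB/d.\tag{5}$$

**Summing over $f$.** By definition, $S_f(\boldsymbol\Delta)\le V_f+4B\eta T_f\|\boldsymbol\Delta-\Delta_f\mathbf J\|_\star$ for all $\boldsymbol\Delta\in\mathcal K$. Insert this inequality and its $\mathbb E_f$-average into (4). With $\mathbf W=\mathbf T+\mathbf P$ and $\|\mathbf J\|_\star=\sqrt N$, we obtain

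$$\mathcal R(\boldsymbol\Delta)-\mathcal L(\boldsymbol\Delta)\le V+2B\eta\sum_fW_f\big(\|\boldsymbol\Delta\|_\star+\sqrt N|\Delta_f|\big).$$

Here $\sum_fW_f=\langle\mathbf W,\mathbf J\rangle\le\sqrt N\|\mathbf W\|$. Let $\boldsymbol\Delta=\sum_k\sigma_k\mathbf u_k\mathbf v_k^\top$ be a singular value decomposition. Since $\mathbf W$ has nonnegative entries,

$$\sum_fW_f|\Delta_f|\le\sum_k\sigma_k|\mathbf u_k|^\top\mathbf W|\mathbf v_k|\le\|\mathbf W\|\,\|\boldsymbol\Delta\|_\star,$$

where absolute values are taken entrywise. Thus

$$\mathcal R(\boldsymbol\Delta)-\mathcal L(\boldsymbol\Delta)\le V+4B\eta\sqrt N\,\|\mathbf W\|\,\|\boldsymbol\Delta\|_\star\qquad\text{for all }\boldsymbol\Delta\in\mathcal K.$$

By (5) and Markov's inequality, $V\le aB$ with probability at least $1-1/d$. By Lemma A.2, with probability at least $1-d^{-5}$,

$$\|\mathbf W\|\le2\|\mathbf P\|_F+\|\mathbf T-\mathbf P\|\le2\pi_U\sqrt N+\eta.$$

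A union bound finishes the proof. $\square$

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Work on the event of Lemma 4.3. Let $\boldsymbol\Delta=\widehat{\mathbf A}-\bar{\mathbf A}$ and $x=\|\boldsymbol\Delta\|_F$. Optimality in (2) gives $\mathcal L(\boldsymbol\Delta)\le\lambda(\|\bar{\mathbf A}\|_\star-\|\widehat{\mathbf A}\|_\star)$. Since $\lambda\ge\lambda_0$, Lemmas 4.2 and 4.3 imply

$$\frac\mu2x^2\le\lambda\big(\|\boldsymbol\Delta\|_\star+\|\bar{\mathbf A}\|_\star-\|\widehat{\mathbf A}\|_\star\big)+aB.\tag{6}$$

We use the usual decomposition [17]. Let $\mathbf Q_1$ and $\mathbf Q_2$ project onto the orthogonal complements of the column and row spaces of $\bar{\mathbf A}$. Put

$$\boldsymbol\Delta''=\mathbf Q_1\boldsymbol\Delta\mathbf Q_2,\qquad \boldsymbol\Delta'=\boldsymbol\Delta-\boldsymbol\Delta''=(\mathbf I-\mathbf Q_1)\boldsymbol\Delta+\mathbf Q_1\boldsymbol\Delta(\mathbf I-\mathbf Q_2).$$

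Then $\operatorname{rank}(\boldsymbol\Delta')\le2r$, $\|\boldsymbol\Delta'\|_F\le x$ and $\|\bar{\mathbf A}+\boldsymbol\Delta''\|_\star=\|\bar{\mathbf A}\|_\star+\|\boldsymbol\Delta''\|_\star$. By the triangle inequality, the bracket in (6) is at most $2\|\boldsymbol\Delta'\|_\star\le2\sqrt{2r}\,x$.

Also $aB\le B^2/\kappa\le\lambda^2/\mu$, by Lemma 4.2 and $\lambda_0\ge B\pi_L\sqrt N$. Hence

$$\frac\mu2x^2\le2\sqrt{2r}\,\lambda x+\frac{\lambda^2}\mu\le\frac\mu4x^2+\frac{(8r+1)\lambda^2}\mu,$$

and $x\le6\lambda\sqrt r/\mu$. $\square$

*Proof of Corollary 4.5.* From $m\pi_U\gtrsim\log d$ we get $\eta\lesssim\sqrt{M\pi_U\log d}\lesssim\pi_U\sqrt N$. Therefore

$$\lambda_0\lesssim BN\pi_U\sqrt{M\pi_U\log d}\lesssim\frac{\lambda}{B\sqrt{\log d}}.$$

So $\lambda\ge\lambda_0$ once $d\ge d_0$, where $d_0$ depends only on the quantities named in the corollary. In that case Theorem 4.4 gives

$$\frac1N\|\widehat{\mathbf A}-\bar{\mathbf A}\|_F^2\le\frac{36\lambda^2r}{\kappa^2\pi_L^4N^3}\lesssim\frac{B^4\log^2d}{\kappa^2}\Big(\frac{\pi_U}{\pi_L}\Big)^3\frac{Mr}{N\pi_L},$$

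and (C1) gives (3). If $d<d_0$, the left side is at most $4a^2\le4B^2/\kappa^2$, while $\rho^3Mr/(N\pi_L)\ge1/d_0$. So (3) holds in this case too. $\square$

### A.4 Auxiliary lemmas

The first lemma is symmetrization followed by contraction in the form of [15]. We include the standard proof.

**Lemma A.1.** *Let $(g_e,L_e)$ be finitely many independent pairs, where $L_e\ge0$ is bounded and $g_e:\mathbb R\to\mathbb R$ is a random $L_e$-Lipschitz function with $g_e(0)=0$. Let $\varepsilon_e$ be independent uniform signs, independent of these pairs. For a nonempty compact set $\mathcal U$ of vectors $u=(u_e)$ and a continuous function $b$ on $\mathcal U$,*

$$\mathbb E\sup_{u\in\mathcal U}\Big\{\sum_e\big(\mathbb Eg_e(u_e)-g_e(u_e)\big)-b(u)\Big\}\le\mathbb E\sup_{u\in\mathcal U}\Big\{2\sum_e\varepsilon_eL_eu_e-b(u)\Big\}.$$

*Proof.* Let $(g_e')$ be an independent copy of $(g_e)$. By Jensen's inequality and the symmetry of $g_e'-g_e$, the left side is at most

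$$\mathbb E\sup_u\Big\{\sum_e\varepsilon_e(g_e'-g_e)(u_e)-b(u)\Big\}\le\mathbb E\sup_u\Big\{2\sum_e\varepsilon_eg_e(u_e)-b(u)\Big\}.$$

The inequality holds because the first expression in braces is the average of two processes, each distributed as the second.

Now condition on everything except one sign $\varepsilon_e$. For any bounded function $\Phi$ on $\mathcal U$,

$$\begin{aligned}\mathbb E_{\varepsilon_e}\sup_u\{\Phi(u)+2\varepsilon_eg_e(u_e)\}&=\sup_{u,v}\Big\{\frac{\Phi(u)+\Phi(v)}2+g_e(u_e)-g_e(v_e)\Big\}\\&\le\sup_{u,v}\Big\{\frac{\Phi(u)+\Phi(v)}2+L_e|u_e-v_e|\Big\}\\&=\mathbb E_{\varepsilon_e}\sup_u\{\Phi(u)+2\varepsilon_eL_eu_e\}.\end{aligned}$$

In the last step the absolute value is removed by exchanging $u$ and $v$. Apply this to each $e$ in turn. $\square$

**Lemma A.2.** *Each of $\|\boldsymbol\Xi\|$ and $\|\mathbf T-\mathbf P\|$ exceeds $\eta$ with probability at most $d^{-5}$.*

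*Proof.* The matrix Bernstein inequality [18, Theorem 1.6] states the following. If $\mathbf Z_k$ are independent centered $m_1\times m_2$ matrices with $\|\mathbf Z_k\|\le1$, and both $\|\sum_k\mathbb E\mathbf Z_k\mathbf Z_k^\top\|$ and $\|\sum_k\mathbb E\mathbf Z_k^\top\mathbf Z_k\|$ are at most $v$, then for $t>0$,

$$\Pr\Big(\Big\|\sum_k\mathbf Z_k\Big\|\ge t\Big)\le d\exp\Big(-\frac{t^2}{2(v+t/3)}\Big).$$

Both of our matrices have independent centered entries, bounded by $1$ and with variance at most $\pi_U$. Write each as a sum of single-entry matrices. The two variance matrices are then diagonal, so we may take $v=M\pi_U$. Finally, $\eta(\eta-4\log d)\ge16M\pi_U\log d$, so $\eta^2\ge12(v+\eta/3)\log d$. The bound at $t=\eta$ is thus at most $d^{-5}$. $\square$

**Remark A.3.** The proof of Theorem 4.4 uses $\eta$ only through Lemma A.2 and $\eta\ge1$. As in [9], a sharper spectral bound therefore removes the last logarithm. By [3, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation, an $m_1\times m_2$ matrix with independent centered entries bounded by $1$ and of variance at most $\pi_U$ has norm exceeding $C\sqrt{M\pi_U}+t$ with probability at most $d\exp(-t^2/C)$, for an absolute constant $C$. So one may take $\eta\asymp\sqrt{M\pi_U}+\sqrt{\log d}$. If $m\pi_U\gtrsim\log d$, the corresponding choice $\lambda=\lambda_0$ gives the rate $B^2\rho^3Mr/(\kappa^2N\pi_L)$.

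## B On the formulation of Condition (C3)

**The conditioning cannot be omitted.** Let $m_1=m_2=m$ be even, and let $\mathbf v\in\{\pm1\}^m$ have sum zero. Take $\mathbf A_\star=\bar{\mathbf A}=\mathbf v\mathbf v^\top$ and $a=B=r=\phi_\star=1$. Let $Y_e\in\{0,1\}$ have log-odds $A_{\star,e}$, and let $T_e=Y_e$.

Assumption 2.1 holds with $t_e=1$ and $s(y)=\mathbb 1\{y=1\}$. Conditions (C1), (C2) and the unconditional version of (C3) hold with constants independent of $m$, and $\pi_L$ is constant. But all observed values equal $1$, so $\ell$ is constant and $\widehat{\mathbf A}=\mathbf 0$. The normalized squared error is $1$, whereas both terms in the bound of [11] tend to zero.

If $0<s_-\le s\le s_+$ on the support of the measurements, the density of $Y_e$ given $T_e=1$ is at least $s_-/s_+$ times its unconditional density. The unconditional version then implies (C3) with constant $(s_-/s_+)^2\kappa$.

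**Curvature at the target is enough.** Suppose (C3) is assumed only at $\mathbf A=\bar{\mathbf A}$. Since $|\psi'''|\le\psi''$, we have $\psi''(x+y)\ge\psi''(x)\exp(-|y|)$. In Section A.1 we have $|D_{ef}u|\le8aB$, so

$$F''(tu)\ge\kappa\exp(-8aBt)\ge\kappa(1-t)^{8aB}\qquad(0\le t\le1).$$

It follows that

$$F(u)=u^2\int_0^1(1-t)F''(tu)\,dt\ge\frac{\kappa'u^2}2,\qquad\kappa'=\frac\kappa{1+4aB}.$$

Moreover $\kappa\le B^2$, because $\psi''\le1/4$, and hence $a\kappa'\le B$. So Lemma 4.2 holds with $\kappa'$ in place of $\kappa$. Condition (C3) is used nowhere else, so Theorem 4.4 and Corollary 4.5 hold with the same replacement.
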